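# The Computational Price of Bandit Feedback in Multiclass Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes can be learned online in polynomial time under bandit feedback. This answers, for realizable streams, a question of Daniely and Helbertal (2013). For every class, even one with exponentially many labels, the best exponent of the horizon $T$ in a polynomial-time mistake bound is $0$, $1/2$ or $1$. We characterize each case in terms of full-information learning, without any complexity assumption. The exponent $1/2$ is impossible when running time is unrestricted. We show that it occurs for a polynomially evaluable class with three labels if and only if some polynomially evaluable binary class is hard to learn online. In particular, one-way functions suffice.

## 1 Introduction

An online multiclass learner receives instances one at a time and predicts a label for each. With *full information* it then sees the correct label. With *bandit feedback* it learns only whether its own prediction was right. When running time is ignored, the cost of the weaker feedback is well understood. If a class with $K$ labels can be learned with $M$ mistakes under full information, then under bandit feedback it can be learned with $O(MK\log K)$ mistakes deterministically (Auer and Long, 1999) and with $O(MK)$ mistakes in expectation (Filmus, Hanneke, Mehalel and Moran, 2024). Raman, Raman, Subedi, Mehalel and Tewari (2024a) showed that $K$ can be replaced by the largest number of labels that the class assigns to one instance.

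These reductions maintain up to $K^M$ copies of the full-information learner. Daniely and Helbertal (2013) asked for the *computational price of bandit information*: how does the required running time grow when full information is replaced by bandit feedback? They observed that the price is $O(K)$ in the PAC model, and left the online model open.

Work on efficient bandit learners has concentrated on linear classifiers. The Banditron of Kakade, Shalev-Shwartz and Tewari (2008) makes $O(\sqrt T)$ mistakes on data separable with a margin. Beygelzimer et al. (2019) obtained bounds independent of $T$, which are polynomial under a stronger notion of separability. Mousavi-Hosseini and Erdogdu (2026) report an efficient learner for margin-separable data in their model of outcome rewards. On the negative side, Beygelzimer et al. proved that an associated consistency problem is NP-hard, and gave a lower bound for learners that ignore their incorrect rounds. Neither result constrains arbitrary efficient learners. We know of no earlier characterization for general classes.

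We give such a characterization. Let $n$ be the size parameter of a class $\mathcal H$. Call an exponent $\alpha\ge0$ *achievable* if some polynomial-time bandit learner makes at most $\mathrm{poly}(n)\,T^\alpha$ expected mistakes on every realizable stream. Let $\alpha(\mathcal H)$ be the infimum of the achievable exponents. We call a class *efficiently learnable* if it has a polynomial-time full-information learner with $\mathrm{poly}(n)$ mistakes. We call it *efficiently listable* if the labels it can assign to a given instance can be listed in polynomial time. Section 2 gives the formal definitions.

**Theorem 1.** *For every class $\mathcal H$, the following are equivalent.*

1. *$\alpha(\mathcal H)<1$.*
2. *$\mathcal H$ is efficiently listable and efficiently learnable.*
3. *The exponent $1/2$ is achievable.*

Whether one can do better depends on the binary *loss class* $\ell\circ\mathcal H=\{(x,y)\mapsto\mathbb 1\{h(x)\ne y\}:h\in\mathcal H\}$.

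**Theorem 2.** *For every class $\mathcal H$, the following are equivalent.*

1. *$\alpha(\mathcal H)<1/2$.*
2. *For some polynomial $B=B(n)$, an efficient bandit learner makes at most $B/2$ expected mistakes at the single horizon $T=7B^2$.*
3. *$\mathcal H$ is efficiently listable and $\ell\circ\mathcal H$ is efficiently learnable.*
4. *The exponent $0$ is achievable.*

Thus $\alpha(\mathcal H)\in\{0,1/2,1\}$, and the infimum is always attained. We prove the upper bounds in Section 3 and the converses in Section 4. Table 1 summarizes the result.

| Properties of $\mathcal H$ | $\alpha(\mathcal H)$ |
|---|---|
| Efficiently listable, and $\ell\circ\mathcal H$ is efficiently learnable | $0$ |
| Efficiently listable and efficiently learnable, but $\ell\circ\mathcal H$ is not efficiently learnable | $1/2$ |
| Not efficiently listable, or not efficiently learnable | $1$ |

*Table 1: Polynomial-time online learning under bandit feedback.*

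Without a time limit, the middle row is empty. With two labels it is also empty, since the two kinds of feedback coincide. We show that three labels populate it, under an assumption that is also necessary.

**Theorem 3.** *The following are equivalent.*

1. *Some polynomially evaluable binary class is not efficiently learnable.*
2. *Some polynomially evaluable class has $\alpha(\mathcal H)=1/2$.*
3. *Some polynomially evaluable class with three labels has $\alpha(\mathcal H)=1/2$.*

Statement 1 holds if one-way functions exist, because pseudorandom functions cannot be learned. The proof, in Section 5, splits an arbitrary efficiently computable concept into two disjoint pieces, each of which is easy to learn.

The same construction gives the worst-case price quantitatively. Random exploration turns an efficient deterministic $M$-mistake learner over $K$ labels into an efficient bandit learner with $O(\sqrt{KMT})$ mistakes. This is essentially optimal in all three parameters.

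**Theorem 4.** *Assume one-way functions exist. For every $\varepsilon\in(0,1)$ and every polynomial $K\ge3$, there are a polynomial $M$ and a class with $K$ labels such that:*

1. *an efficient deterministic full-information learner makes at most $M$ mistakes;*
2. *for every efficient bandit learner, every polynomial $T\ge KM$ and all large $n$, some realizable stream forces at least $\frac1{30}\sqrt{KM^{1-\varepsilon}T}$ expected mistakes.*

Finally, the bounds quoted above show that determinism costs at most a factor $O(K\log K)$ when time is unrestricted. In polynomial time it can cost far more.

**Theorem 5.** *If the statements of Theorem 3 hold, then some class with four labels has $\alpha(\mathcal H)=0$, although no efficient deterministic bandit learner achieves an exponent below $1$.*

## 2 Preliminaries

Polynomials are nonzero and have nonnegative integer coefficients. Constants are allowed. A *class* is a sequence of nonempty sets $\mathcal H_n\subseteq\mathcal Y_n^{\mathcal X_n}$, where $\mathcal X_n,\mathcal Y_n\subseteq\{0,1\}^\lambda$ are nonempty and $\lambda=\lambda(n)$ is a polynomial. We usually omit $n$.

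A class is *polynomially evaluable* if each hypothesis has a description of polynomial length from which one fixed polynomial-time algorithm evaluates it. Theorems 1 and 2 do not need this property.

### 2.1 Efficient Online Learning

The learner is given $n$ and $T$. An oblivious adversary fixes $h\in\mathcal H$ and instances $x_1,\dots,x_T$. In round $t$ the learner sees $x_t$ and predicts a string $\hat y_t\in\{0,1\}^\lambda$. Under full information it then receives $h(x_t)$. Under bandit feedback it is told "correct" or "wrong" according to whether $\hat y_t=h(x_t)$, and it cannot test any other label.

We write $M_{\mathcal A}(n,T)$ for the worst-case expected number of mistakes of a learner $\mathcal A$. This also bounds its mistakes on shorter streams. A learner is *efficient* if it is a randomized algorithm running in time $\mathrm{poly}(n,T)$. By adding a clock, we may assume that the time bound holds even when the feedback is inconsistent with $\mathcal H$.

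**Definition 6 (Efficient learnability).** A class is *efficiently learnable* if some efficient full-information learner satisfies $M_{\mathcal A}(n,T)\le p(n)$ for a polynomial $p$ and all $n,T$. An exponent $\alpha\ge0$ is *achievable* if some efficient bandit learner satisfies $M_{\mathcal A}(n,T)\le p(n)T^\alpha$ for a polynomial $p$ and all $n,T$.

### 2.2 Projections and the Loss Class

The *projection* of $\mathcal H$ on $x$ is $\mathcal H(x)=\{h(x):h\in\mathcal H\}$.

**Definition 7 (Efficient listability).** A class is *efficiently listable* if a randomized polynomial-time algorithm, given $1^n$ and $x\in\mathcal X$, outputs a set that contains each fixed $y\in\mathcal H(x)$ with probability at least $1/2$.

The following result describes the situation without a time limit. We use it only for comparison.

**Theorem 8 (Raman et al., 2024a; Hanneke et al., 2023).** *Suppose that $\mathcal H$ has Littlestone dimension $L$ and all its projections have size at most $C$, where $C\ge2$. Then some deterministic bandit learner makes $O(LC\log C)$ mistakes, and $\ell\circ\mathcal H$ has Littlestone dimension $O(L\log C)$.*

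Any exponent below $1$ forces $L$ and $C$ to be polynomially bounded. Hence unrestricted learners have exponent $0$ or $1$.

### 2.3 Fixing the Coins in Advance

We will run learners on adaptively chosen examples. It is convenient to move their randomness into a preprocessing step.

A *list of size $C$* is a tuple of circuits $g_1,\dots,g_C$ such that $\mathcal H(x)\subseteq\{g_1(x),\dots,g_C(x)\}$ for every $x\in\mathcal X$. By repeating circuits, we take $C$ to be a power of two.

A *rule* is a circuit $R(S,x)$ that predicts the label of $x$ from a sequence $S$ of fewer than $M$ labeled examples. It has *bound $M$* if there is no realizable sequence $S=((x_i,y_i))_{i\le M}$ with $R(S_{<i},x_i)\ne y_i$ for all $i$. To run a rule, start with $S$ empty. An *update* appends a correctly labeled example that the rule currently mispredicts. Fewer than $M$ updates can occur, however the examples are chosen. If a circuit is faulty, we ignore all updates from the $M$-th onward.

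An object *can be sampled* if, for every polynomial $q$, a randomized $\mathrm{poly}(n)$-time algorithm produces it with probability at least $1-2^{-q}$. The next two lemmas use standard arguments and are proved in Appendix A.

**Lemma 9.**

(i) *If $\mathcal H$ is efficiently listable, then a list of polynomial size can be sampled.*

(ii) *If an efficient learner, with either kind of feedback, satisfies $M_{\mathcal A}(n,T_0)\le T_0/4$ for a polynomial $T_0$, then a rule with bound $T_0$ can be sampled. In particular, this applies to every efficiently learnable class.*

**Lemma 10.** *Suppose an efficient learner starts with a preprocessing step that succeeds with probability at least $1-4^{-\lambda}$. Suppose that after any successful outcome it makes at most $\mu(n,T)$ expected mistakes. Then some efficient learner with the same feedback makes at most $2\mu(n,T)+2$ expected mistakes.*

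## 3 Lists and Full-Information Learners are Sufficient

In this section we prove $(2)\Rightarrow(3)$ of Theorem 1 and $(3)\Rightarrow(4)$ of Theorem 2. The two algorithms adapt known ones. The first is the exploration scheme of Kakade et al. (2008), and the second is the one-versus-all scheme of Beygelzimer et al. (2019).

**Lemma 11.** *Suppose we are given a list of size $C$ for $\mathcal H$.*

(i) *A rule with bound $M$ for $\mathcal H$ gives a bandit learner with at most $3\sqrt{CMT}$ expected mistakes.*

(ii) *A rule with bound $M$ for $\ell\circ\mathcal H$ gives a bandit learner with at most $CM$ expected mistakes.*

*Both learners run in time polynomial in $T$ and the sizes of the circuits.*

*Proof.* (i) The bound is trivial if $T\le CM$. Otherwise choose a power of two $\eta\le1$ with $\sqrt{CM/T}\le\eta<2\sqrt{CM/T}$. On instance $x$, with probability $\eta$ predict $g_j(x)$ for a uniform $j$, and otherwise predict $R(S,x)$. Update whenever the prediction is correct and differs from $R(S,x)$.

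In every round with $R(S,x)\ne h(x)$, an update occurs with conditional probability at least $\eta/C$. The expected number of such rounds is therefore at most $CM/\eta$. Exploration adds at most $\eta T$ expected mistakes, and $CM/\eta+\eta T\le3\sqrt{CMT}$.

(ii) There are two kinds of rounds.

- If $R(S,(x,g_j(x)))=0$ for some $j$, predict $g_j(x)$. If this is wrong, update with $((x,g_j(x)),1)$.
- Otherwise predict $g_j(x)$ for a uniform $j$. If this is correct, update with $((x,g_j(x)),0)$.

Every mistake in a round of the first kind causes an update. Every round of the second kind causes an update with conditional probability at least $1/C$. So the expected number of mistakes is at most $C$ times the expected number of updates. ∎

To obtain the two implications, sample a list and a rule by Lemma 9, each with failure probability at most $4^{-\lambda}/2$. Then apply Lemmas 11 and 10.

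## 4 Learning the Loss Class is Necessary for Beating $\sqrt T$

We begin with listability. The proof is an algorithmic form of the repeated-instance argument that bounds projection sizes in Daniely and Helbertal (2013) and Raman et al. (2024a).

**Lemma 12.** *If an efficient bandit learner satisfies $M_{\mathcal A}(n,T_0)\le T_0/4$ for a polynomial $T_0$, then $\mathcal H$ is efficiently listable.*

*Proof.* Given $x$, show it to $\mathcal A$ for $T_0$ rounds, always answer "wrong", and output the set of predictions. Fix $y=h(x)$ with $h\in\mathcal H$. If $y$ is not output, then every answer was truthful for $h$. With the same coins, $\mathcal A$ then makes $T_0$ mistakes on the realizable stream that repeats $(x,y)$. By Markov's inequality this has probability at most $1/4$. ∎

*Proof (of Theorem 1).* Section 3 gives $(2)\Rightarrow(3)$, and $(3)\Rightarrow(1)$ is immediate. Suppose $M_{\mathcal A}(n,T)\le pT^\alpha$ with $\alpha<1$. Put $T_0=(4p)^k$ for an integer $k\ge1/(1-\alpha)$, so that $M_{\mathcal A}(n,T_0)\le T_0/4$. Lemma 12 gives listability. Lemma 9(ii) gives a rule with bound $T_0$. Updating this rule on every mistake and applying Lemma 10 gives efficient learnability. ∎

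Small projections cannot replace listability in Theorem 1.

**Example 1.** Let $\sigma$ be a one-way permutation of $\{0,1\}^n$. Let $h_s(x)=s$ if $x=\sigma(s)$, and $h_s(x)=\bot$ otherwise. Every projection has size two, and one full-information mistake identifies the target. However, a listing algorithm would invert $\sigma$. Hence $\alpha(\mathcal H)=1$.

We now come to the main reduction. For a circuit $g$, let
$$\mathcal H^g=\{x\mapsto\mathbb 1\{h(x)\ne g(x)\}:h\in\mathcal H\}.$$
We want to learn $\mathcal H^g$ by simulating a bandit learner. The obstacle is a round in which both $h(x)$ and the learner's prediction differ from $g(x)$, since we then do not know what feedback to give. We arrange for the simulated stream to contain an example with $h(x)\ne g(x)$ only if the learner is very unlikely to deviate from $g$ on it.

The resulting square-root tradeoff resembles the information-theoretic one in apple tasting (Helmbold, Littlestone and Long, 2000; Raman et al., 2024b). Here it is used to construct a learner.

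**Lemma 13.** *Suppose an efficient bandit learner satisfies $M_{\mathcal A}(n,7B^2)\le B/2$ for a polynomial $B$. Then, given any circuit $g$ of polynomial size, a rule with bound $7B^2$ for $\mathcal H^g$ can be sampled.*

*Proof.* Let $T=7B^2$. Consider a sequence of at most $T$ pairs $(x_i,z_i)$ with $z_i\in\{0,1\}$. In the *masked run* on this sequence, $\mathcal A$ is run with horizon $T$, and in round $i$ it is told "correct" if and only if $z_i=0$ and $\hat y_i=g(x_i)$.

Call round $i$ a *probe* if $\hat y_i\ne g(x_i)$ and fewer than $B$ earlier rounds were answered "wrong". Every probe is answered "wrong", so every masked run has at most $B$ probes.

For $|S|<T$, let $P(S,x)$ be the probability that round $|S|+1$ is a probe when $S$ is followed by $x$. This does not depend on the bit attached to $x$. Draw $O(B^2(\lambda T+q))$ independent coin strings for $\mathcal A$, and let $\hat P(S,x)$ be the fraction of them for which that round is a probe. There are $2^{O(\lambda T)}$ pairs $(S,x)$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-q}$,
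$$|\hat P(S,x)-P(S,x)|\le\frac1{6B}\qquad\text{for all }(S,x).$$
Assume that this holds, and define
$$R(S,x)=\mathbb 1\Big\{\hat P(S,x)\ge\frac1{3B}\Big\}.$$

Suppose for contradiction that $R$ mispredicts every example of a sequence $S=((x_i,z_i))_{i\le T}$, where $z_i=\mathbb 1\{h(x_i)\ne g(x_i)\}$ for some $h\in\mathcal H$. Fix this sequence and run $\mathcal A$ with fresh coins. Round $i$ of the masked run on $S$ is a probe with probability $p_i=P(S_{<i},x_i)$. Because every example is mispredicted,
$$z_i=0\ \Longrightarrow\ p_i\ge\frac1{6B},\qquad\qquad z_i=1\ \Longrightarrow\ p_i<\frac1{2B}.$$
Since $\sum_ip_i\le B$, at most $6B^2$ indices have $z_i=0$. So at least $B$ indices have $z_i=1$. Let $I$ consist of the first $B$ of them. With probability greater than $1/2$, no round in $I$ is a probe.

Fix coins for which this happens. All rounds in $I$ are answered "wrong", so the $B$-th "wrong" answer occurs in some round $i^*\le\max I$. We claim that every answer in a round $i\le i^*$ is truthful for $h$.

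- If $z_i=0$, then $h(x_i)=g(x_i)$, and the answer is truthful by definition.
- If $z_i=1$, then $i\in I$, so round $i$ is not a probe. Fewer than $B$ earlier answers were "wrong". Hence $\hat y_i=g(x_i)\ne h(x_i)$, and the answer "wrong" is truthful.

With these coins, the true run of $\mathcal A$ on $((x_i,h(x_i)))_{i\le T}$ agrees with the masked run through round $i^*$. It therefore makes at least $B$ mistakes. This gives $M_{\mathcal A}(n,T)>B/2$, a contradiction. ∎

Applying Lemma 13 once for each label could take exponential time. We instead identify a label by its position in the list for its instance, following the relabeling of Raman et al. (2024a).

*Proof (of Theorem 2).* Section 3 gives $(3)\Rightarrow(4)$, and $(4)\Rightarrow(1)$ is immediate.

For $(1)\Rightarrow(2)$, suppose $M_{\mathcal A}(n,T)\le pT^\alpha$ with $\alpha<1/2$. Put $B=(6p)^k$ for an integer $k\ge1/(1-2\alpha)$. Then $p(7B^2)^\alpha\le3pB^{2\alpha}\le B/2$.

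For $(2)\Rightarrow(3)$, Lemma 12 with $T_0=7B^2$ gives listability. Sample a list $g_1,\dots,g_C$ by Lemma 9(i). Then sample a rule $R_j$ for each $\mathcal H^{g_j}$ by Lemma 13. Choose the failure probabilities to sum to at most $16^{-\lambda}$.

On an instance $(x,y)$ of the loss class, predict $1$ if $y$ is none of the $g_j(x)$. This is correct because $h(x)$ is in the list. Otherwise take the least $j$ with $g_j(x)=y$, predict with $R_j$, and update $R_j$ if it errs. The revealed loss is exactly $\mathbb 1\{h(x)\ne g_j(x)\}$, so the update is valid. There are fewer than $7B^2C$ mistakes in total. Lemma 10, applied with string length $2\lambda$, finishes the proof. ∎

As an application, let $\mathrm{Lin}_K$ be the class of maps that send $x\in\{0,1\}^n$ to the least index maximizing $a_i(x)$, where $a_1,\dots,a_K$ are real affine functions. No margin is assumed.

**Corollary 14.** *Let $K\ge2$ be a polynomial. If intersections of $K-1$ halfspaces over $\{0,1\}^n$ are efficiently learnable, then $\alpha(\mathrm{Lin}_K)=0$. Otherwise $\alpha(\mathrm{Lin}_K)=1/2$.*

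*Proof.* The class is trivially listable. For $i<j$, say that $i$ beats $j$ if $a_i(x)\ge a_j(x)$, and that $j$ beats $i$ otherwise. The correct label is the one that beats all others. Halfspaces over $\{0,1\}^n$ have a deterministic polynomial-time learner with polynomially many mistakes (Maass and Turán, 1994). Run one copy for each pair, and predict the label that is predicted to beat all others, if there is one. After a mistake, some pair containing the revealed label was mispredicted, and we update that copy. So $\mathrm{Lin}_K$ is efficiently learnable.

The region of each label is an intersection of $K-1$ halfspaces. Hence $K$ copies of a rule for intersections learn the loss class. Conversely, taking $a_1=0$ realizes any such intersection as the region of label $1$. Now apply Theorems 1 and 2. ∎

In particular, improving on $\sqrt T$ for three linear classes is equivalent to learning the intersection of two halfspaces online.

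## 5 Three Labels are Enough for a Separation

By Theorems 1 and 2, we need an easy class whose loss class is hard. We will divide the positive points of a hard concept between two labels, in such a way that any sufficiently large set of points with the same label nearly determines the concept's description. Each point carries only one extra bit, and the adversary chooses which points to show.

The next lemma provides the division. Its proof follows a pattern from list decoding: linear equations confine the message to a small subspace, and an algebraic restriction then leaves few candidates (Guruswami, 2003; Dvir and Lovett, 2012; Guruswami and Wang, 2013). Placing information about a pseudorandom key in the examples is an established way to separate learning models (Blum, 1994; Degwekar, Nakkiran and Vaikuntanathan, 2019).

**Lemma 15.** *Let $m=4\lambda^2+4$. There are a bit $b_\kappa(s,u)$, defined for $s,u\in\{0,1\}^\lambda$ and seeds $\kappa\in\{0,1\}^{2\lambda^2m}$, and a decoder, both computable in deterministic time $\mathrm{poly}(\lambda)$, such that all but a $4^{-\lambda}$ fraction of seeds have the following property. Given $\kappa$ and any set $U\subseteq\{0,1\}^\lambda$ of size $m$, the decoder outputs fewer than $2\lambda$ strings, including every $s$ for which $b_\kappa(s,\cdot)$ is constant on $U$.*

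We call such seeds *good*.

*Proof.* Identify $\{0,1\}^\lambda$ with the field $\mathbb F=\mathbb F_{2^\lambda}$ as a vector space over $\mathbb F_2$. One can construct this field, and find the roots of polynomials over it, in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). Put $d=2\lambda$. For $v,w\in\mathbb F^d$, let $\langle v,w\rangle$ be the inner product modulo $2$ of their $\lambda d$-bit representations.

The seed lists the coefficients of $d$ polynomials $Q_1,\dots,Q_d$ over $\mathbb F$, each of degree less than $m$. Define
$$r_\kappa(u)=(Q_1(u),\dots,Q_d(u)),\qquad\phi(s)=(1,s,\dots,s^{d-1}),\qquad b_\kappa(s,u)=\langle r_\kappa(u),\phi(s)\rangle.$$
For a uniform seed, the values of $r_\kappa$ at any $m$ distinct points are independent and uniform. For a set $U$ of size $m$, define the $\mathbb F_2$-subspace
$$V_U=\{v\in\mathbb F^d:\ u\mapsto\langle r_\kappa(u),v\rangle\text{ is constant on }U\}.$$

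We first show that, for almost all seeds, every $V_U$ has $\mathbb F_2$-dimension less than $d$. Fix $U$ and vectors $v_1,\dots,v_d$ that are linearly independent over $\mathbb F_2$. The $m$ strings $(\langle r_\kappa(u),v_i\rangle)_{i\le d}$, for $u\in U$, are independent and uniform in $\{0,1\}^d$. They all coincide with probability $2^{-d(m-1)}$. There are at most $2^{\lambda m}$ sets $U$ and at most $2^{\lambda d^2}$ tuples of vectors. So the probability that some $V_U$ has dimension at least $d$ is at most
$$2^{\lambda m+\lambda d^2-d(m-1)}=2^{4\lambda^3+2\lambda-\lambda m}=4^{-\lambda}.$$

Now fix a seed outside this event. Given $U$, the decoder computes an $\mathbb F_2$-basis of $V_U$, which has fewer than $d$ vectors. By Gaussian elimination *over $\mathbb F$*, it finds a nonzero $c\in\mathbb F^d$ such that $\sum_jc_jv^{(j)}=0$ for every basis vector $v=(v^{(1)},\dots,v^{(d)})$. By additivity, this equation holds throughout $V_U$.

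If $b_\kappa(s,\cdot)$ is constant on $U$, then $\phi(s)\in V_U$. Hence $s$ is a root of the nonzero polynomial $\sum_jc_jZ^{j-1}$, whose degree is less than $d$. The decoder outputs the roots of this polynomial. ∎

*Proof (of Theorem 3).* The implication $(3)\Rightarrow(2)$ is immediate. For $(2)\Rightarrow(1)$, a class with exponent $1/2$ is efficiently listable by Theorem 1. By Theorem 2, its loss class is not efficiently learnable. This loss class is binary and polynomially evaluable.

For $(1)\Rightarrow(3)$, let $\mathcal F=\{f_s\}$ be a polynomially evaluable binary class that is not efficiently learnable. By padding, assume that descriptions $s$ and instances $u$ both have length $\lambda$. For every good seed $\kappa$ and every description $s$ of a member of $\mathcal F$, define
$$h_{\kappa,s}(\kappa',u)=\begin{cases}1+b_\kappa(s,u)&\text{if }\kappa'=\kappa\text{ and }f_s(u)=1,\\0&\text{otherwise.}\end{cases}$$
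The resulting class $\mathcal H$ has labels $\{0,1,2\}$. It is polynomially evaluable and efficiently listable.

It is also efficiently learnable, by a deterministic learner with two phases. In the first phase, predict the stored label on instances seen before, and predict $0$ on all others. Each mistake reveals $\kappa$ and the bit $b_\kappa(s,u)$ at a new point $u$. After at most $2m-1$ mistakes, $m$ of these points have the same bit. The decoder then returns fewer than $2\lambda$ candidates, one of which is $s$. In the second phase, predict according to any remaining candidate, and discard it when it errs. There are at most $2m+2\lambda$ mistakes in total. Theorem 1 gives $\alpha(\mathcal H)\le1/2$.

Suppose that $\alpha(\mathcal H)<1/2$. By Theorem 2, $\ell\circ\mathcal H$ is efficiently learnable. To learn $\mathcal F$, draw a uniform seed $\kappa$ and present each instance $u$ to the loss-class learner as $((\kappa,u),0)$. If $\kappa$ is good, this stream is realizable, because
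$$\mathbb 1\{h_{\kappa,s}(\kappa,u)\ne0\}=f_s(u).$$
By Lemma 10, $\mathcal F$ is efficiently learnable, a contradiction. ∎

Taking unions of two concepts increases the Littlestone dimension by at most a constant factor (Alon, Beimel, Moran and Stemmer, 2020). Our construction shows that the computational analogue fails unless every polynomially evaluable binary class is easy.

**Corollary 16.** *If the statements of Theorem 3 hold, there is an efficiently learnable, polynomially evaluable binary class $\mathcal G$ such that $\{g\vee g':g,g'\in\mathcal G\}$ is not efficiently learnable.*

*Proof.* Let $\mathcal G$ consist of the indicators $\mathbb 1\{h_{\kappa,s}(\cdot)=a\}$ for $a\in\{1,2\}$. All positive points of one indicator have the same bit $b_\kappa(s,u)$. So the two-phase learner applies, with fewer than $4\lambda$ candidate pairs $(s,a)$. The union of the two indicators for $(\kappa,s)$ takes the value $f_s(u)$ at $(\kappa,u)$. As in the preceding proof, a learner for the unions would learn $\mathcal F$. ∎

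Theorem 4 uses many independent copies of the construction, and is proved in Appendix B. For Theorem 5, we divide the negative points as well as the positive ones.

*Proof (of Theorem 5).* With $\mathcal F$ as above and $\kappa$ good, let
$$h_{\kappa,s}(\kappa',u)=\begin{cases}(f_s(u),b_\kappa(s,u))&\text{if }\kappa'=\kappa,\\(0,0)&\text{otherwise.}\end{cases}$$

A randomized bandit learner predicts $(0,0)$ until its first mistake, which reveals $\kappa$. It then predicts $(0,0)$ on other seeds, repeats labels that it has confirmed, and otherwise guesses uniformly. Each guess succeeds with probability $1/4$. After at most $2m-1$ successes it runs the decoder and eliminates candidates as before. It makes at most $8m+2\lambda$ expected mistakes, so $\alpha(\mathcal H)=0$.

Suppose that an efficient deterministic bandit learner $\mathcal A$ achieves an exponent below $1$. Then $M_{\mathcal A}(n,T_0)<T_0$ for some polynomial $T_0$. Draw a uniform seed $\kappa$ and define a rule $R(S,u)$ for $\mathcal F$ as follows. Run $\mathcal A$ with horizon $T_0$ on the instances $(\kappa,u_i)$, for the points $u_i$ of $S$, always answering "wrong". Then output the first bit of its prediction on $(\kappa,u)$.

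Let $\kappa$ be good. If $R$ mispredicted all $T_0$ examples of a sequence labeled by $f_s$, then every answer would be truthful for $h_{\kappa,s}$, and $\mathcal A$ would make $T_0$ mistakes. So $R$ has bound $T_0$. By Lemma 10, $\mathcal F$ is efficiently learnable, a contradiction. ∎

## 6 Discussion and Open Questions

For efficiently listable classes, an efficient full-information learner always yields $\mathrm{poly}(n)\sqrt T$ bandit mistakes. A smaller exponent is possible exactly when the loss class is efficiently learnable, and the dependence on $T$ then disappears. These two conditions already differ for three labels, unless all polynomially evaluable binary classes are easy to learn.

Our results concern realizable streams. Which regret exponents can occur for efficient learners in the agnostic setting? We also distinguish only polynomial from superpolynomial time. Is time exponential in $M$ necessary, in general, to obtain $\mathrm{poly}(K,M)$ mistakes? Finally, Theorem 5 shows that deterministic learners need a different characterization. What is it, and does that theorem hold with three labels?

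## Appendix A Proofs of Lemmas 9 and 10

We fix random coins by a union bound, as in Adleman (1978), and update only on mistakes, as in Littlestone (1988).

*Proof (of Lemma 9).* (i) Draw $2\lambda+q$ independent coin strings for the listing algorithm. On input $x$, concatenate its outputs under these strings and pad to a fixed polynomial length. Let $g_j(x)$ be the $j$-th entry. A fixed pair $(x,y)$ with $y\in\mathcal H(x)$ is missed with probability at most $2^{-2\lambda-q}$. There are at most $2^{2\lambda}$ such pairs.

(ii) Draw $O(\lambda T_0+q)$ independent coin strings for $\mathcal A$. Given $(S,x)$ with $|S|<T_0$, run $\mathcal A$ with horizon $T_0$ on $S$ followed by $x$, once with each string. Compute the feedback from the labels in $S$. Let $R(S,x)$ be the most frequent prediction on $x$.

Apply Hoeffding's inequality and a union bound over the $2^{O(\lambda T_0)}$ inputs. With probability at least $1-2^{-q}$, we have $R(S,x)=y$ whenever $\mathcal A$ predicts $y$ on $(S,x)$ with probability at least $3/4$. Suppose such a rule mispredicted every example of a realizable sequence of length $T_0$. Then $\mathcal A$ would err with probability greater than $1/4$ in every round of that sequence, contradicting $M_{\mathcal A}(n,T_0)\le T_0/4$.

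For an efficiently learnable class with mistake bound $p$, take $T_0=4p$. ∎

*Proof (of Lemma 10).* Run the given learner until it has made $4^\lambda$ mistakes. From then on, predict on $x$ the lexicographically first string that has not yet been found wrong for $x$. This errs at most once for each pair $(x,y)$, and hence at most $4^\lambda$ further times.

If the original run makes $Z$ mistakes, the new run makes at most $2\min\{Z,4^\lambda\}$. Successful preprocessing contributes at most $2\mu$ to the expectation. Failure contributes at most $2\cdot4^\lambda\cdot4^{-\lambda}=2$. ∎

## Appendix B Proof of Theorem 4

If one-way functions exist, there is a polynomial-time computable family $f_s:\{0,1\}^n\to\{0,1\}$, indexed by $s\in\{0,1\}^n$, with the following property. No randomized polynomial-time oracle algorithm distinguishes $f_s$, for uniform $s$, from a uniformly random function with non-negligible advantage (Goldreich, Goldwasser and Micali, 1986; Håstad et al., 1999). Apply Lemma 15 with $\lambda=n$, and put $N=n^c$ for an integer $c>2/\varepsilon$.

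**The class.** A hypothesis is given by a good seed $\kappa$, keys $s_1,\dots,s_N$, and injections $\pi_1,\dots,\pi_N:\{0,1\}\to\{1,\dots,K-1\}$. It is defined by
$$h(\kappa',j,u)=\begin{cases}\pi_j(b_\kappa(s_j,u))&\text{if }\kappa'=\kappa\text{ and }f_{s_j}(u)=1,\\0&\text{otherwise.}\end{cases}$$

**The full-information learner.** Treat each $j$ separately. At most two nonzero labels occur for a given $j$, so the first phase from the proof of Theorem 3 ends after at most $2m-1$ mistakes. It leaves at most $2nK^2$ candidate pairs $(s_j,\pi_j)$. Now predict by plurality vote among the consistent candidates. Each further mistake removes at least half of them.

The total is at most $M=c_0Nn^2$ mistakes, for an integer constant $c_0$. Since $(c+2)(1-\varepsilon)<c$, we have $M^{1-\varepsilon}\le N$ for large $n$. It therefore suffices to prove a bandit lower bound of $\sqrt{KNT}/30$.

**The stream.** Fix an efficient bandit learner $\mathcal A$ and a polynomial $T\ge KM$. Put
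$$\tau=\lfloor T/N\rfloor,\qquad B=\Big\lfloor\tfrac12\sqrt{(K-1)\tau}\Big\rfloor,\qquad\rho=B/\tau.$$
Since $\tau\ge K\ge3$, we have $1\le B\le\tau$ and $\rho B\le(K-1)/4$.

Draw $\kappa$, the keys and the injections independently and uniformly. The stream has $N$ blocks of $\tau$ rounds each. For round $t$ of block $j$, independently draw $z_t\sim\mathrm{Bernoulli}(\rho)$ and $n$ uniform candidates from $\{0,1\}^n$. Let $u_t$ be the first candidate on which $f_{s_j}$ equals $z_t$, or the last candidate if there is none. Present $(\kappa,j,u_t)$, labeled by $h$. The stream is realizable whenever $\kappa$ is good.

Let $E_j$ be the event that $f_{s_j}(u_t)\ne z_t$ in some round of block $j$. Let $Z_j$ be the sum of the $z_t$ in that block. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\Pr[Z_j\ge B]\ge1/2$.

**Masking one block.** The *$j$-th masked run* gives $\mathcal A$ truthful feedback before block $j$. Within block $j$, it answers "correct" if and only if $z_t=0$ and $\hat y_t=0$. It stops at the end of that block. Call the first $B$ nonzero predictions of the block, or all of them if there are fewer, its *guesses*. Let $W_j$ be the number of guesses made in rounds with $z_t=1$.

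For a uniformly chosen $j$, a polynomial-time algorithm can generate this run, together with $W_j$ and $E_j$, using only oracle access to $f_{s_j}$. It draws $\kappa$ and the earlier blocks itself, and it does not need $\pi_j$. Sampling from fair coins introduces only exponentially small error.

Since $W_j\le B$ is polynomially bounded, replacing the oracle by a random function changes the averages over $j$ of $\mathbb E[W_j]$ and $\Pr[E_j]$ negligibly. The same holds if we then answer every query with a fresh random bit, because two candidates coincide with probability at most $(n\tau)^22^{-n}$.

In this last experiment, $\Pr[E_j]\le\tau2^{-n}$. Moreover, the index of each selected candidate is independent of the candidates' values. So the points $u_t$ of the block are uniform and jointly independent of its bits $z_t$. Consequently, $z_t$ is independent of whether round $t$ is a guess, and $\mathbb E[W_j]\le\rho B$. Returning to the real stream, we obtain
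$$\frac1N\sum_j\Pr[E_j]=o(1),\qquad\frac1N\sum_j\mathbb E[W_j]\le\frac{K-1}4+o(1).\tag{1}$$

**Comparing with the true run.** Let $G_j$ be the event that some guess of the $j$-th masked run, in a round with $z_t=1$, equals $\pi_j(b_\kappa(s_j,u_t))$. The injection $\pi_j$ is independent of the triple consisting of that run, $\kappa$ and $s_j$. Each of its two values is uniform over $K-1$ labels. Therefore
$$\Pr[G_j]\le\frac{\mathbb E[W_j]}{K-1}.\tag{2}$$

Suppose that $Z_j\ge B$ and neither $E_j$ nor $G_j$ occurs. Then the masked feedback is truthful through the $B$-th guess, or through the whole block if there are fewer guesses. In the first case, the true run with the same coins errs on all $B$ guesses. In the second case, it errs in all $Z_j$ rounds with $z_t=1$. Either way it makes at least $B$ mistakes in block $j$.

By (1) and (2), the expected number of mistakes is at least $NB(1/2-1/4-o(1))$. Seeds that are not good contribute at most $T4^{-n}=o(1)$ to this expectation. Finally, $B\ge\frac14\sqrt{(K-1)\tau}$, $K-1\ge2K/3$ and $\tau\ge T/(2N)$. Hence, for all large $n$,
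$$M_{\mathcal A}(n,T)\ \ge\ \Big(\frac14-o(1)\Big)\frac{\sqrt{KNT}}{4\sqrt3}\ \ge\ \frac{\sqrt{KNT}}{30}.\qquad∎$$
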